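# Partitioned Learned Bloom Filters from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A partitioned learned Bloom filter divides the scores of a learned model into regions and gives each region its own backup filter. Vaidya, Knorr, Kraska and Mitzenmacher showed that, while no false positive rate reaches one, the optimal rates are proportional to the ratio of keys to non-key queries. The space saved is then given by a KL divergence. They also gave algorithms for choosing the regions and for handling rates that reach one. The existing derivations use the Karush–Kuhn–Tucker (KKT) conditions. Here we derive these results, including the correctness of the algorithms, from a single use of $\ln x\ge 1-1/x$. The argument also supplies a feasibility step that the threshold search needs, and an example shows that this step cannot be skipped.

## 1 Introduction

A Bloom filter stores a set $S$ of keys in little space, at the price of occasionally accepting a non-key [Bloom 1970]. When a learned model can distinguish keys from typical non-keys, its scores can reduce the space further [Kraska et al. 2018]. The *partitioned learned Bloom filter* (PLBF) of [Vaidya et al. 2020] cuts the score range into regions and optimizes both the thresholds and the false positive rate of each region. Its analysis has three parts.

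**Finding the rates:** The requirement that rates be at most one is dropped, and the KKT conditions are solved. This gives the main result, a formula for the space in terms of the KL divergence between keys and non-key queries. A dynamic program maximizes the divergence.

**Keeping the rates at most one:** Rates that are too large are capped and the others are recomputed, repeatedly. The optimality of the outcome is stated without proof.

**Choosing thresholds when rates are capped:** Every possible last region is tried, and the dynamic program divides the remaining scores. This is argued informally to be optimal when the ratio of keys to non-key queries increases with the score.

Follow-up work [Sato and Matsui 2023, 2024] speeds up the construction and gives the most complete analysis we know. It applies the KKT conditions with the caps included and proves a separate theorem about which regions are capped. For the threshold search, it assumes that at most the last region is capped at the optimum.

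In this work we write down the optimal rates and compare them directly with any competitor. One line of computation serves both with and without caps. The rates depend on a single number, which we call the *level*. Capping is correct because it approaches the level from below. The threshold search is correct because splitting a region cannot lower the level. The whole proof is in Section 3.3 and uses no result from the earlier papers or from optimization theory.

## 2 Background

### 2.1 Standard and Learned Bloom Filters

We use the space model of [Vaidya et al. 2020]: a filter for $n$ keys with false positive rate $f$ occupies $cn\log_2(1/f)$ bits. The constant $c$ depends on the type of filter.

The design of [Kraska et al. 2018] accepts every input whose score exceeds a threshold and sends the rest to a backup filter. [Mitzenmacher 2018] adds a filter in front of the model, and [Dai and Shrivastava 2020] use several regions with heuristic parameters. Rates that vary with the element also appear in weighted and Daisy Bloom filters [Bruck et al. 2006, Bercea et al. 2022].

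### 2.2 Related Optimization Techniques

Our tools are classical. Eq. 4 below is the textbook proof of Gibbs' inequality, which also gives the optimality of proportional betting [Kelly 1956, Cover and Thomas 2006]. Allocations that are proportional up to a cap are a form of water-filling [Boyd and Vandenberghe 2004]. Verifying an allocation term by term, without differentiating, is the idea of [Everett 1963]; the reciprocal of our level plays the role of his multiplier.

The formulas and algorithms that we analyze are due to [Vaidya et al. 2020]. A similar dynamic program was used earlier for channel quantization [Kurkoski and Yagi 2014].

## 3 Analysis of the Partitioned Learned Bloom Filter

### 3.1 Design

A model of size $M$ bits gives each input a score in $[0,1]$. Thresholds $0=t_0\le\dots\le t_k=1$ define a partition $P$ of the scores into at most $k$ intervals, called regions. The keys of region $i$ are stored in a backup filter with false positive rate $f_i$.

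For a set $I$ of scores, let $g(I)$ be the fraction of keys with score in $I$. Let $h(I)$ be the probability that a non-key query has its score in $I$. The *ratio* of $I$ is $r(I)=g(I)/h(I)$. The ratio of a disjoint union is a weighted average of the ratios of its parts.

We write $g_i,h_i,r_i$ for the values on region $i$. We take all masses to be positive, and remove this restriction in Appendix A. Define

$$D(P)=\sum_i g_i\ln r_i .$$

Then $D_{KL}=D(P)/\ln 2$ is the KL divergence, in bits, between $(g_i)$ and $(h_i)$. We use the same sum to define $D$ for a partition of an initial part of the score range.

### 3.2 Optimization Formulation

Fix a target false positive rate $F\in(0,1)$. The *general problem* is to choose $P$ and positive rates $f$ so as to

$$\text{minimize}\quad L(f)=\sum_i g_i\ln\frac1{f_i} \tag{1}$$

$$\text{subject to}\quad \sum_i h_if_i\le F, \tag{2}$$

$$f_i\le 1\quad\text{for all } i. \tag{3}$$

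We call $L(f)$ the *cost* of $f$, and we say that $f$ *spends* $\sum_i h_if_i$. The PLBF occupies $c|S|L(f)/\ln2+M$ bits. The *relaxed problem* omits Eq. 3.

For computation, the score range is divided into *segments* $1,\dots,N$, where $2\le k\le N$. A *grid partition* groups consecutive segments into at most $k$ regions. There are two procedures for the general problem.

**Capping (for a fixed partition):** Start with an empty set $A$ of regions. Give rate $1$ to the regions in $A$ and rate $\lambda_Ar_i$ to the others, where
$$\lambda_A=\frac{F-h(A)}{1-g(A)}.$$
These rates spend exactly $F$. If none exceeds $1$, stop. Otherwise add to $A$ every region whose rate is at least $1$, and repeat.

**Last-region search:** For each $j=0,\dots,N-1$, let segments $j+1,\dots,N$ form the last region. Divide the first $j$ segments into at most $k-1$ regions so as to maximize $D$, breaking ties arbitrarily. Set the rates by capping. Return the cheapest of these candidates.

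[Vaidya et al. 2020] state their results in running text, in their Section 3.3 and Appendices A–C and D.2. We collect them in one statement.

**Theorem.**

**(a)** *For a fixed partition $P$, the relaxed problem has the unique optimum $f_i=Fr_i$, with cost $\ln(1/F)-D(P)$. The space saved over a single filter of rate $F$ is therefore*
$$c\,|S|\,D_{KL}-M,$$
*and the optimal thresholds are exactly those that maximize the divergence. Splitting a region never decreases the divergence, and increases it unless the two parts have equal ratios.*

**(b)** *A grid partition of maximum divergence can be found in $O(N^2k)$ time.*

**(c)** *For a fixed partition, the general problem has the unique optimum $f_i=\min(1,\lambda r_i)$, where $\lambda$ is chosen so that $f$ spends exactly $F$. Capping finds this optimum. It equals the relaxed optimum if $Fr_i\le1$ for all $i$.*

**(d)** *Suppose that the segment ratios satisfy $r(1)\le\dots\le r(N)$. Then the general problem over grid partitions has an optimum in which all rates except possibly the last are below $1$, and the last-region search returns an optimum.*

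### 3.3 Solving the Optimization Problem

Fix a partition. Suppose that $f^*$ spends exactly $F$ and that $f$ spends at most $F$. Since $\ln x\ge1-1/x$, with equality only at $x=1$,

$$\sum_i h_if_i^*\,\ln\frac{f_i^*}{f_i}\;\ge\;\sum_i h_i\,(f_i^*-f_i)\;\ge\;0, \tag{4}$$

and the left side is positive unless $f=f^*$.

#### 3.3.1 Rates for the Relaxed Problem

Take $f_i^*=Fr_i$. Then $h_if_i^*=Fg_i$, so $f^*$ spends exactly $F$ and the left side of Eq. 4 equals $F\,(L(f)-L(f^*))$. Hence $f^*$ is the unique optimum. Its cost is $\sum_i g_i\ln(1/(Fr_i))=\ln(1/F)-D(P)$.

Splitting a region cannot raise the optimal cost, in either problem, because both parts may keep the old rate. So it cannot decrease $D$. By uniqueness, $D$ is unchanged only if the inherited rates are again $Fr_i$, that is, only if the two parts have equal ratios. This proves (a).

#### 3.3.2 Thresholds for the Relaxed Problem

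Let $DP(n,q)$ be the largest value of $D$ over partitions of the first $n$ segments into at most $q$ regions. Then $DP(0,q)=0$, and $DP(n,0)=-\infty$ for $n>0$. Removing the last region $I_{a,n}=\{a+1,\dots,n\}$ gives, for $n,q\ge1$,

$$DP(n,q)=\max_{0\le a<n}\big\{DP(a,q-1)+g(I_{a,n})\ln r(I_{a,n})\big\}.$$

With prefix sums of $g$ and $h$, each of the $O(Nk)$ entries takes $O(N)$ time. The maximizing choices give the partition. This proves (b).

#### 3.3.3 Rates for the General Problem

The *level* of a partition is the solution $\lambda$ of

$$\sum_i\min(h_i,\lambda g_i)=F. \tag{5}$$

It exists and is unique, because the left side starts at $0$ and increases continuously and strictly until it reaches $1$.

Take $f_i^*=\min(1,\lambda r_i)$, which spends exactly $F$, and let $f$ be feasible. In Eq. 4, replace each weight $h_if_i^*=\min(h_i,\lambda g_i)$ by $\lambda g_i$. A weight changes only where $f_i^*=1$. There it increases, and it multiplies $\ln(1/f_i)\ge0$. So $\lambda\,(L(f)-L(f^*))$ is at least the left side of Eq. 4, and $f^*$ is the unique optimum. If $Fr_i\le1$ for all $i$, then $\lambda=F$ solves Eq. 5.

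Capping maintains the invariant that $f_i^*=1$ on $A$. Indeed, given the invariant, $A$ omits some region because $F<1$, and Eq. 5 gives

$$F\le h(A)+\lambda\,(1-g(A)),\qquad\text{that is,}\qquad\lambda_A\le\lambda.$$

So any region added to $A$ has $\lambda r_i\ge\lambda_Ar_i\ge1$, as required. Since $A$ grows, the procedure stops. Its output satisfies $f_i\le\min(1,\lambda r_i)=f_i^*$ for every $i$. Both $f$ and $f^*$ spend exactly $F$, so they are equal. This proves (c).

#### 3.3.4 Thresholds for the General Problem

A sum of minima is at most the minimum of the sums, so splitting a region cannot increase the left side of Eq. 5. Therefore *splitting never lowers the level*.

Among the optimal grid partitions, choose one whose last region $T=\{j+1,\dots,N\}$ is longest. Let $\lambda$ be its level. We claim that

$$\lambda\,r(s)<1\quad\text{for every segment } s\le j. \tag{6}$$

If not, monotonicity gives $\lambda r(T)\ge\lambda r(j)\ge1$. Split off segment $j$ as a region of its own, if it is not one already, and re-optimize the rates. The cost does not rise and the level does not fall, so by (c) both $\{j\}$ and $T$ get rate $1$. Merging them changes neither the cost nor the amount spent. The result is an optimum with at most $k$ regions and a longer last region, a contradiction.

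Now let $Q$ be any partition of the first $j$ segments into at most $k-1$ regions. Give each region $I$ of $Q$ the rate $\lambda r(I)$, which is below $1$ by Eq. 6, and let $T$ keep its rate. With $\gamma=1-g(T)$, the regions of $Q$

$$\text{spend}\quad\lambda\gamma\qquad\text{and cost}\qquad\gamma\ln(1/\lambda)-D(Q).$$

One choice of $Q$ gives back our optimum. The amount spent does not depend on $Q$, so every choice is feasible. Hence every $Q$ that maximizes $D$ gives an optimum too. The search tries such a $Q$ together with $T$, and by (c) it finds their optimal rates. This proves (d). ∎

## 4 Evaluation

### 4.1 Comparison with Earlier Derivations

The table lists what each step relies on.

| Step | Earlier treatment | Here |
|---|---|---|
| Relaxed rates and the KL formula | Lagrangian, KKT stationarity and elimination of the multiplier [Vaidya et al. 2020, App. A] | Eq. 4 |
| Splitting a region | Jensen's inequality [Vaidya et al. 2020, App. D.2] | Both parts keep the old rate |
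| Rates with caps | KKT conditions with $k+1$ multipliers [Sato and Matsui 2023, App. A] | Eq. 4 again |
| Capped regions have the largest ratios | A separate theorem [Sato and Matsui 2024, Thm. 1] | Read off from $\min(1,\lambda r_i)$ |
| Correctness of capping | Stated without proof [Vaidya et al. 2020, App. B] | $\lambda_A\le\lambda$ |
| Correctness of the search | Argued from at most the last region being capped [Vaidya et al. 2020, Sato and Matsui 2024] | One split and one merge |

Taken alone, our proof of (a) is the standard Gibbs argument, and our proof of (b) is the original one. We claim no new technique for either. The simplification is that Eq. 4 replaces both KKT analyses, and the two algorithms then need only comparisons of levels. We know of no earlier proof of Eq. 6.

### 4.2 The Role of Monotonicity

Appendix C of [Vaidya et al. 2020] claims optimality of the search for monotone ratios, which is part (d). Their Section 3.3.3, like Section 3.1 of [Sato and Matsui 2024], also motivates the search by a weaker assumption: at the optimum, at most the last region is capped. That assumption alone is not enough, because the dynamic program may select a different partition that does need a cap. Eq. 6 is what excludes this.

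For an example, take $N=4$, $k=3$ and $F=0.04$, with segment masses

$$g=(\tfrac14,\tfrac14,\tfrac14,\tfrac14),\qquad h=(0.001,\ 0.039,\ 0.94,\ 0.02).$$

Since splitting never raises the cost, one of the three partitions into three regions is optimal. Part (c) gives the following values.

| Partition | Level | Optimal rates | $e^{4L}$ |
|---|---|---|---|
| $\{1,2\},\{3\},\{4\}$ | $0.04$ | $1/2,\ 1/94,\ 1/2$ | $752$ |
| $\{1\},\{2,3\},\{4\}$ | $0.052$ | $1,\ 26/979,\ 13/20$ | $\approx2181$ |
| $\{1\},\{2\},\{3,4\}$ | $0.052$ | $1,\ 1/3,\ 13/480$ | $\approx4090$ |

The first row is optimal and has no capped region, so the weaker assumption holds. At $j=3$, however, the search prefers $\{1\},\{2,3\}$ to $\{1,2\},\{3\}$, because their values of $e^{4D}$ are

$$250\cdot(500/979)^2\approx65.2\qquad\text{and}\qquad 12.5^2\cdot(25/94)\approx41.6 .$$

The third row refines every candidate with $j\le2$, so those candidates cost at least as much as it does. The search therefore returns the second row, which wastes about $0.38c$ bits per key.

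## 5 Conclusion

The optimal rates of a PLBF and the KL formula for its space follow from one elementary comparison. The same comparison handles capped rates, and the level that it introduces proves both construction algorithms correct. The guarantee for the threshold search holds for monotone ratios, as originally claimed, and can fail without them.

## A Regions of Zero Mass

Positive masses are also assumed in [Sato and Matsui 2023, App. A], but they are not needed. Discard any region or segment with $g=h=0$. Allow a region without keys to have rate $0$, and let it contribute $0$ to $L$ and $D$. Put $r=\infty$ when $h=0<g$. Sum Eq. 4 only over regions that contain keys. It remains valid, since our choices of $f^*$ spend nothing elsewhere.

**Relaxed problem:** If some region has $r_i=\infty$, then $D=\infty$ and the cost is unbounded below, in agreement with the formula in (a). Otherwise the proof of (a) applies. It determines the optimal rates on the regions with keys. These spend all of $F$, so the other rates are $0$. In the dynamic program, terms with $DP=-\infty$ are skipped.

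**Rates for the general problem:** Let $h_+$ be the total query mass of the regions that contain keys.

- If $h_+>F$, the left side of Eq. 5 increases from $0$ to $h_+$, so the level is defined and the proof of (c) applies. Regions with $h_i=0$ spend nothing and must have rate $1$ at an optimum. Capping gives them this rate in its first round. The invariant gives $h(A)\le F<h_+$, so $g(A)<1$ throughout.
- If $h_+\le F$, give rate $1$ to the regions with keys and rate $0$ to the rest. The cost is $0$, which is optimal, and capping is unnecessary. Uniqueness can fail only on regions without keys. We define the level to be $\infty$. With $\infty\cdot0=0$, these rates are still $\min(1,\lambda r_i)$.

**Thresholds for the general problem:** Splitting cannot increase $h_+$, so it still cannot lower the level, and Eq. 6 follows as before. If $\lambda$ is finite, Eq. 6 makes every $D(Q)$ finite and the proof ends as before. If $\lambda=\infty$, Eq. 6 says that the first $j$ segments contain no keys. Every $Q$ with zero rates then gives an optimum.

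## B Additional Considerations

**Exactly $k$ regions:** The search is often written with $j\ge k-1$ and exactly $k-1$ nonempty regions before the last one. Part (d) covers this version. For $j\ge k-1$, splitting shows that a maximizer of $D$ with exactly $k-1$ regions is also a maximizer with at most $k-1$. Every candidate with $j<k-1$ is refined by the candidate with $j=k-1$, so it may be omitted.

**Running time:** Running the dynamic program once for each $j$ gives the $O(N^3k)$ bound of [Vaidya et al. 2020]. As [Sato and Matsui 2023] observe, one table serves every $j$. Capping takes $O(k^2)$ time per candidate, so the total becomes $O(N^2k)$.
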